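# A sharp threshold for the mean-field limit of two-action imitation games with a dominant action

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized replicator dynamics have been derived from a mean field game (MFG) of costly imitation, on the assumption that this MFG is the limit of an $N$-player game. We determine, apart from a borderline case, when this assumption holds over long horizons for every terminal gain. We treat Lipschitz games with two actions, one of which is strictly dominant. The $N$-player game has a unique Markov perfect equilibrium. The infinite-horizon MFG has a unique bounded solution, along which the dominant action takes over. Let $\rho(x)$ be the utility of the dominated action minus the MFG value of the dominant one when the latter has share $x$. If $\rho<0$ from the initial share up to 1, the equilibrium converges to the MFG solution outside a terminal time layer, uniformly over horizons and uniformly bounded terminal gains. If $\rho>0$ somewhere in that range and the transition rate behaves like a power near zero, there is a smooth, population-dependent terminal gain that blocks the takeover for infinitely many $N$, however long the horizon. For the classical replicator rate, every $2\times2$ prisoner's dilemma has a critical discount rate separating the two behaviors.

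## 1. Introduction

### 1.1 Background

Replicator-type dynamics describe players who copy actions that currently perform better than their own. Yoshioka [1] proposed a forward-looking foundation for them. One starts from $N$ players who pay for imitation, passes to an MFG, and lets the discount rate $\delta$ grow, as in Bardi and Cardaliaguet [2]. The outcome is the generalized replicator dynamic (GRD). The first passage is assumed in [1]. That paper also asks about long-term behavior, and about what a policy-maker can achieve through a terminal gain.

Convergence of finite-state games to MFGs is known for short horizons [3]. It is also known when the master equation has a regular solution, notably under monotonicity [4–6]. Without such regularity, general results use noise to hide each player's influence. Lacker [7] treats nondegenerate diffusions. Hajek and Livesay [8] show that deterministic limits of two-state games are MFG solutions when players also jump at a positive background rate, and conjecture the same at rate zero. Cecchin et al. [9] prove convergence at rate zero in a symmetric example whose limiting value is discontinuous.

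Imitation has no background rate, so one player's switch can be noticed and punished. Doncel et al. [10] used this idea to construct a trigger equilibrium of a prisoner's dilemma that does not approach the MFG solution; see also [11]. In those examples the finite game has several equilibria, and some of them do converge. In the model of [1] the equilibrium is unique, so a trigger cannot be obtained by choosing among equilibria.

### 1.2 Aim and contribution

We aim to locate the boundary between validity and failure of the large-population limit in two-action games with a strictly dominant action. We proceed as follows.

Step 1: Formulate the $N$-player game and its unique equilibrium (**Section 2**).

Step 2: Solve the infinite-horizon MFG and extract one function $\rho$ from it (**Section 3**).

Step 3: Show that the sign of $\rho$ decides the limit (**Theorems 1 and 2**).

Step 4: Express the criterion through the discount rate (**Section 4**).

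Theorem 1 needs no monotonicity, no background noise, and no continuity of the terminal gain. Theorem 2 is its converse. It allows the terminal gain to depend on the population, as in [3,8,9], whereas in [1] it depends only on the player's action.

The inequality $\rho>0$ has the form of Friedman's trigger condition [12], and supporting early cooperation through the end of a game goes back to Benoît and Krishna [13]. Our contribution is to show that this inequality governs the unique equilibrium, and that the trigger can emerge from smooth data. **Section 5** concludes, and the **Appendices** contain the proofs.

## 2. Finite-population game

### 2.1 Notations

The actions are 0 and 1, and $x\in[0,1]$ is the share of action 1. The utility $U=(U_0,U_1)$ is a Lipschitz function of $x$. We assume throughout that action 1 is strictly dominant:

$$g=U_1-U_0,\qquad g_0=\min g>0,\qquad g_1=\max g .$$

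We use the maximum norm and fix $R\ge\max|U|+1$. A terminal gain is any function $\Psi=(\Psi_0,\Psi_1)$ of $x$ with $|\Psi|\le R$.

As in [1], the transition rate $C$ is locally Lipschitz, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. Set $H(w)=\int_0^wC$ and $\bar C=C(2R)$. We call $C$ *regular* if there are $q\ge1$ and $c_1,c_2>0$ such that

$$c_1(v^q-w^q)\le C(v)-C(w)\le c_2(v^q-w^q)\quad\text{for all small }0\le w\le v. \tag{1}$$

The power, logarithmic, and both exponential types in [1] are regular.

### 2.2 Imitation game

A player using action $i$ earns $\delta U_i$ per unit time and $\Psi_i$ at the horizon $T$. Payoffs are discounted at rate $\delta>0$. Switching at rate $u$ to an action with share $p$ costs $\int_0^uC^{-1}(v/p)\,dv$ per unit time; for $u>0$ the cost is infinite where this is undefined. This is the cost designed in [1]. For a value difference $w$, the unique optimal rate is $pC(w)$, and the net gain is $pH(w)$.

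Strategies are bounded measurable functions of time and the action profile. A Markov perfect equilibrium is a profile of strategies that is a Nash equilibrium from every time and state.

Let $s=T-t$ be the remaining time and $x_k=k/N$. When $k$ players use action 1, write $V_k=(A_k,B_k)$ for the values of a player using action 0 and action 1, respectively. Only $A_0$ is defined at $k=0$, and only $B_N$ at $k=N$. Put

$$w_k=B_{k+1}-A_k,\qquad a_k=x_kC(w_k),\qquad r_k=(1-x_k)C(-w_{k-1}).$$

With primes denoting $d/ds$, the optimality equations are $V_k(0)=\Psi(x_k)$ and

$$\begin{aligned}
A_k'&=\delta(U_0(x_k)-A_k)+x_kH(w_k)+(N-k-1)a_k(A_{k+1}-A_k)+kr_k(A_{k-1}-A_k),\\
B_k'&=\delta(U_1(x_k)-B_k)+(1-x_k)H(-w_{k-1})+(N-k)a_k(B_{k+1}-B_k)+(k-1)r_k(B_{k-1}-B_k).
\end{aligned}\tag{2}$$

***Proposition 1.*** *System (2) has a unique global solution, and $|V_k|\le R$. The game has a unique Markov perfect equilibrium, up to null sets of times. In it, each player switches from 0 to 1 at rate $a_k$ and from 1 to 0 at rate $r_k$.*

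We denote the equilibrium share of action 1 by $X_t^N$.

### 2.3 Remarks

The population can step from $k$ to $k+1$ only when $w_k>0$, and back only when $w_k<0$. Hence, while $w_k\le0$, the equations at sites $0,\dots,k$ form a closed system. While $w_k\ge0$, the equations at sites $k+1,\dots,N$ do.

The difference $w_k$ compares values at two population states, so it includes the player's own effect on the future. This is why dominance does not force $w_k>0$.

## 3. Mean field game

### 3.1 Formulation

For two actions, the MFG of [1] reads as follows, with $w=\phi_1-\phi_0$:

$$\begin{aligned}
\dot x&=x(1-x)\{C(w)-C(-w)\},\\
-\dot\phi_0&=\delta(U_0(x)-\phi_0)+xH(w),\\
-\dot\phi_1&=\delta(U_1(x)-\phi_1)+(1-x)H(-w).
\end{aligned}\tag{3}$$

On a finite horizon we impose $\phi(T)=\Psi(x(T))$. The GRD is $\dot x=x(1-x)C(g(x))$. Let $w_*>0$ solve $\delta w_*+H(w_*)=\delta g_0$.

***Proposition 2.*** *For each $x(0)\in(0,1)$, system (3) has a unique bounded solution on $[0,\infty)$. Finite-horizon solutions with this initial share converge to it locally uniformly as $T\to\infty$. It has the form $\phi(t)=\Phi(x(t))$, where $\Phi$ is independent of $x(0)$, continuously differentiable on $(0,1)$, and continuous at 1. Moreover, $W=\Phi_1-\Phi_0$ takes values in $[w_*,g_1]$, $(1-x)\Phi'(x)\to0$ as $x\to1$, and*

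$$\dot x=x(1-x)C(W(x)),\qquad \Phi_1(x(0))=\int_0^\infty\delta e^{-\delta t}U_1(x(t))\,dt. \tag{4}$$

*In particular, $x(t)\to1$.*

### 3.2 Threshold for the large-population limit

Define

$$\rho(x)=U_0(x)-\Phi_1(x).$$

Suppose that the population would rest at $x$ unless one more player adopted action 1, and that this switch would set off the path (4). Then $\rho(x)$ is that player's gain from refraining. Set

$$x^-=\sup\{x:\rho(x)>0\},\qquad x^+=\sup\{x:\rho(x)\ge0\},$$

with $\sup\emptyset=0$. Since $\rho(1)=-g(1)<0$, we have $x^-\le x^+<1$.

***Theorem 1 (Convergence above the threshold).*** *Let $x_0\in(x^+,1)$ and $\varepsilon>0$. There are $S$ and $N_0$ such that, for every $N\ge N_0$ and every terminal gain,*

$$|V_k(s)-\Phi(x_k)|\le\varepsilon\qquad(s\ge S,\ x_k\ge x_0).$$

*Furthermore, for every $T\ge S$ and every initial share $X_0^N\in[x_0,1)$,*

$$\mathbb P\Big(\sup_{t\le T-S}|X_t^N-x(t)|>\varepsilon\Big)\le\varepsilon,$$

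*where $x(\cdot)$ solves (4) from $X_0^N$.*

For the converse, fix $x_0\in(0,x^-)$. We say that $\Psi$ *blocks* the $N$-player game if, for every $T\ge1$ and every initial share at most $x_0$,

$$X_t^N<x^-\quad\text{for all }t\le T-1,\text{ almost surely.}$$

***Theorem 2 (Failure below the threshold).*** *Let $0<x_0<x^-$.*

*(a) Some terminal gain with a single jump blocks the game for all large $N$.*

*(b) If $C$ is regular, some $C^\infty$ terminal gain, independent of $N$ and $T$, blocks the game for infinitely many $N$. More precisely, there is a ball $\mathcal O$ of continuous terminal gains in the uniform norm such that a residual subset of $\mathcal O\cap C^\infty$, in the $C^\infty$ topology, has this property.*

By Proposition 2, all MFG solutions from $x_0$ have passed $x^-$ by a fixed time once $T$ is large. Thus, for such $T$, no limit of the blocked equilibria is an MFG solution or a mixture of MFG solutions. The only case left undecided is $\max_{[x_0,1]}\rho=0$.

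### 3.3 Discussion

Adding the same function of $x$ to $U_0$ and $U_1$ changes neither the GRD nor any MFG path, but it changes $\rho$. For example, adding $-\ell x$ with $\ell$ large makes $\rho(1/2)>0$. Two games with identical mean-field paths can therefore lie on opposite sides of the threshold.

Theorem 2 also bears on the policy question in [1]. In the MFG, a distant terminal gain has almost no effect on early behavior. In an arbitrarily large finite population, it can hold back the dominant action from the start.

## 4. Application to social dilemmas

Let $L$ be the Lipschitz constant of $U_1$.

***Corollary 1 (Critical discount rate).***

*(a) If $\delta>LC(g_1)/(4g_0)$, then $x^+=0$, so Theorem 1 applies to every interior initial share. As $\delta\to\infty$, the limiting path is within $O(\delta^{-1})$ of the GRD on bounded time intervals.*

*(b) If $\max U_0>U_1(1)$, then $x^->0$ for all small $\delta$.*

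*(c) Suppose that $\max U_0>U_1(1)$, that $U_1$ is strictly decreasing, and that $C(w)=w_+^q$ with $q\ge1$. Then there is $\delta^*\in(0,\infty)$ such that $x^+=0$ for $\delta>\delta^*$ and $x^->0$ for $\delta<\delta^*$.*

Part (a) justifies both limits proposed in [1] for our class of games, outside the terminal layer. The conditions on $U$ in part (c) hold for every $2\times2$ prisoner's dilemma.

As an example, regard action 1 as heavy use of a shared energy source. Take $C(w)=w_+$, $\delta=1$, $U_1=-\ell x$, and $U_0=U_1-1-x/2$. Then $W\equiv1$, so the MFG path is logistic for every $\ell$, and

$$\rho(x)=\ell\left(\frac{x\ln(1/x)}{1-x}-x\right)-1-\frac x2 .$$

The critical externality is $\ell\approx5.3$. For $\ell=8$, we obtain $x^-=x^+\approx0.61$.

## 5. Conclusion

For two actions with strict dominance, the sign of $\max_{[x_0,1]}\rho$ decides whether the imitation MFG describes long games for every terminal gain. Three questions remain open here: the borderline case, whether a smooth terminal gain can always block for all large $N$, and the corresponding criterion for more actions.

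## Appendices

Below, $M$ denotes constants independent of $N$, $s$, and $\Psi$. Terms $o(1)$ vanish as $N\to\infty$, uniformly in $s$, $\Psi$, and the sites considered.

### A.1 Proofs of the propositions

***Proof of Proposition 1***

The argument is standard [3,8]. The right-hand side of (2) is locally Lipschitz. At a largest component, the $H$-term vanishes and the difference terms are nonpositive. At a smallest component, all these terms are nonnegative. Hence $|V_k|\le R$ and the solution is global.

In any Markov perfect equilibrium, each player's value solves the Bellman equation, and the player's rate is almost everywhere its unique maximizer. The values therefore solve a locally Lipschitz system of ordinary differential equations indexed by players and action profiles. This system has at most one solution, and (2) supplies one. Dynkin's formula verifies that its feedback rates are optimal. □

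***Proof of Proposition 2***

We have $-\dot w=\delta(g-w)-xH(w)+(1-x)H(-w)$. This is at least $\delta(w_*-w)$ for $w\le w_*$, and at most $\delta(g_1-w)$ for $w\ge g_1$. Hence every bounded solution on $[0,\infty)$ stays in $I=[w_*,g_1]$. The variable $y=\ln(x/(1-x))$ then increases to infinity, and

$$\frac{dw}{dy}=\frac{\delta(w-g(x))+xH(w)}{C(w)}. \tag{5}$$

The interval $I$ is invariant as $y$ decreases. Solving from $y=m$ and letting $m\to\infty$ along a subsequence gives a solution on $\mathbb R$ with values in $I$.

Let $\delta w_\infty+H(w_\infty)=\delta g(1)$. As $y\to\infty$, the right-hand side of (5) converges uniformly on $I$ to a function with the sign of $w-w_\infty$. Every solution that stays in $I$ thus tends to $w_\infty$. Near this limit the numerator is small and has slope at least $\delta$ in $w$, so the quotient increases in $w$. The gap between two such solutions is therefore eventually nondecreasing and tends to zero. Hence they coincide.

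This defines $W$, and the equation for $\phi_1$ gives (4). Moreover,

$$x(1-x)C(W)\Phi'=\big(\delta(\Phi_0-U_0)-xH(W),\ \delta(\Phi_1-U_1)\big). \tag{6}$$

As $x\to1$, we have $\Phi_1\to U_1(1)$ and $W\to w_\infty$, so the right-hand side vanishes. Also $\min U_0\le\Phi_0\le\Phi_1\le\max U_1$.

Finite-horizon solutions satisfy $|\phi|\le R$, as in Proposition 1. The Arzelà–Ascoli theorem and uniqueness give their convergence. □

### A.2 Three estimates

The first estimate compares (2) with the mean-field value, following the idea of [4–6]. Transport toward $x=1$ supplies the stability.

***Lemma 1.*** *Fix $\xi,c>0$ and let $n\ge N\xi$. Suppose that $w_k\ge c$ on $[\sigma,s]$ for all $k\ge n-1$. Then $\mathcal E=\max_{k\ge n}|V_k-\Phi(x_k)|$ satisfies*

$$\mathcal E(s)\le Me^{-\delta(s-\sigma)/2}\mathcal E(\sigma)+o(1).$$

***Proof.*** Write $(\alpha_k,\beta_k)=V_k-\Phi(x_k)$. For $k\ge n$ we have $r_k=0$, and for $n\le k<N$,

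$$w_k-W(x_k)=\beta_{k+1}-\alpha_k+o(1).$$

Also,

$$(N-k)(\Phi(x_{k+1})-\Phi(x_k))=(1-x_k)\Phi'(x_k)+o(1).$$

Away from 1 this follows from continuity of $\Phi'$. Near 1, both terms are small by Proposition 2. Subtracting (6) from (2) now gives

$$\begin{aligned}
\alpha_k'&=-\delta\alpha_k+(N-k-1)a_k(\alpha_{k+1}-\alpha_k)+h_k(\beta_{k+1}-\alpha_k)+f_k^0,\\
\beta_k'&=-\delta\beta_k+(N-k)a_k(\beta_{k+1}-\beta_k)+f_k^1 .
\end{aligned}$$

Here $h_k\ge0$ comes from a difference quotient of $H$, $f_N^1=0$, and $|f_k^i|\le\kappa(x_k)|\beta_{k+1}-\alpha_k|+o(1)$. The function $\kappa(x)=M(1-x)|\Phi'(x)|$ is bounded on $[\xi,1)$ and tends to zero at 1.

Let $m=\max_{k\ge n}e^{-Q(1-x_k)}|V_k-\Phi(x_k)|$. Evaluating at a maximizing component gives, almost everywhere,

$$m'\le\big[-\delta-(N-k-1)a_k(1-e^{-Q/N})+2\kappa(x_k)\big]m+o(1).$$

Near 1 we have $2\kappa\le\delta/2$. Elsewhere $(N-k-1)a_k\ge N/M$, so a large fixed $Q$ makes the middle term absorb $2\kappa$. Thus $m'\le-\delta m/2+o(1)$. □

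On the sites $1,\dots,N-1$, introduce the birth–death generator

$$\mathcal Lf_k=(N-k-1)a_k(f_{k+1}-f_k)+(k-1)r_k(f_{k-1}-f_k).$$

The chain $K$ *started at $(k,s)$* has $K_0=k$ and uses, at time $t\le s$, the rates evaluated at $s-t$. Ordered starting sites can be coupled to remain ordered. System (2) becomes

$$\begin{aligned}
A_k'&=\mathcal LA_k+\delta(U_0-A_k)+x_kH(w_k)+r_k(A_{k-1}-A_k),\\
B_k'&=\mathcal LB_k+\delta(U_1-B_k)+(1-x_k)H(-w_{k-1})+a_k(B_{k+1}-B_k).
\end{aligned}\tag{7}$$

The last two terms in each line are bounded by $M(a_k+r_k)$. For $t_1\le s$, let $\mathcal D$ be $1/N$ times the expected number of downward steps of $K$ during $[0,t_1]$.

***Lemma 2.*** *Suppose that $\Psi_1-\Psi_0\ge-\theta_0$, where $0\le\theta_0\le2R$. Set $\lambda=\delta+\bar C$, $d_*=\delta g_0/\lambda$, and*

$$\underline d(s)=d_*(1-e^{-\lambda s})-\theta_0e^{-\delta s}.$$

*For fixed $\xi>0$, for $N\xi\le k<N$, and for $t_1$ in a bounded set,*

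$$d_k(s):=B_k(s)-A_k(s)\ge\underline d(s)-o(1),\qquad \mathcal D\le\int_{s-t_1}^sC(-\underline d(u))\,du+o(1).$$

***Proof.*** Put $J_k=A_{k-1}-A_k$. Dynkin's formula for $A^2$, together with (7), gives

$$\mathbb E\int_0^{t_1}(K_t-1)\,r_{K_t}J_{K_t}^2\,dt\le M(1+t_1). \tag{8}$$

The chain dominates a pure death process with individual death rate $\bar C$. With probability $1-o(1)$, it therefore stays above $N\xi'$ during $[0,t_1]$, where $\xi'=\xi e^{-\bar Ct_1}/2$.

Since $x_kH(w_k)\le a_kw_k=a_k(B_{k+1}-B_k)+a_kd_k$, system (7) yields

$$d_k'\ge\mathcal Ld_k+\delta g_0-(\delta+a_k)d_k-r_k|J_k|.$$

By the Feynman–Kac formula,

$$d_k(s)\ge\underline d(s)-\mathbb E\int_0^se^{-\delta t}r_{K_t}|J_{K_t}|\,dt.$$

The part of the integral beyond any fixed time $t_2$ is at most $Me^{-\delta t_2}$. The part before $t_2$ is $o(1)$, by (8), the lower bound on $K$, and the Cauchy–Schwarz inequality. Letting $t_2\to\infty$ proves the first claim.

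For the second, use $-w_{k-1}=J_k-d_k$ and the first claim with $\xi'$. For any $\eta>0$, large $N$, and $k\ge N\xi'$,

$$r_k\le C(2\eta-\underline d)+\eta^{-2}r_kJ_k^2 .$$

Multiply by $(k-1)/N$, integrate along the chain, apply (8), and let $\eta\to0$. □

***Lemma 3.*** *Let $\xi$ lie in a fixed compact subset of $(0,1)$, let $\eta$ be small and $N$ large, and let $|x_k-\xi|\le\eta$. If $\tau\le t_1$ is a stopping time up to which $K\le N(\xi+\eta)$, then*

$$\Big|V_k(s)-\mathbb E\big[(1-e^{-\delta\tau})U(\xi)+e^{-\delta\tau}V_{K_\tau}(s-\tau)\big]\Big|\le M(\eta+\mathcal D),$$

*with $M$ independent of $\eta$ and $t_1$.*

***Proof.*** By (7) and Dynkin's formula, the error is at most

$$M\,\mathbb E\int_0^\tau e^{-\delta t}\big(|K_t/N-\xi|+a_{K_t}+r_{K_t}\big)dt.$$

We have $\mathbb E\sup_{t\le\tau}|K_t/N-\xi|\le\eta+\mathcal D$. Upward steps exceed downward steps by at most $2\eta N$, and their intensity is at least $Na_{K_t}/M$. This bounds the contribution of $a$.

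The downward intensity is at least $N\xi r_{K_t}/2$ unless $N\xi/5$ downward steps have occurred. That event has probability at most $5\mathcal D/\xi$. This bounds the contribution of $r$. □

### A.3 Proof of Theorem 1

Call $\xi\in(0,1)$ *good* if there is $c>0$ such that $w_k(s)\ge c$ for all $x_k\ge\xi$, all terminal gains, and all large $N$ and $s$. For good $\xi$, Lemma 1 gives

$$\max_{k\ge N\xi+1}|V_k(s)-\Phi(x_k)|\to0\quad\text{as }N,s\to\infty. \tag{9}$$

We use Lemma 2 with $\theta_0=2R$.

*Points near 1 are good.* Let $\gamma=\min\{1,\delta/(2\bar C)\}$. The downward rate in the equation for $B_k$ is at most $\bar C(N-k)$. By concavity, the difference terms of that equation, applied to $(1-x_k)^\gamma$, total at most $\frac\delta2(1-x_k)^\gamma$. The source for $B_k-U_1(1)$ is at most $M(1-x_k)$ in modulus. Comparison gives

$$|B_k-U_1(1)|\le M(1-x_k)^\gamma+2Re^{-\delta s}.$$

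Since $w_k=d_k+B_{k+1}-B_k$, Lemma 2 shows that some $\xi_1\in(x_0,1)$ is good.

*Goodness extends to the left.* Let $\xi\in[x_0,\xi_1]$ be good and set $n=\lceil N\xi\rceil+1$. Given a small $\eta$, choose $t_1$ with $e^{-\delta t_1}\le\eta$. For $N(\xi-\eta)\le k\le n$, let $\tau$ be the minimum of $t_1$ and the hitting time of $n$. For large $s$, Lemma 2 gives $\mathcal D=o(1)$. By Lemma 3 and (9), for large $N$ and $s$,

$$V_k(s)=(1-\pi_k)U(\xi)+\pi_k\Phi(\xi)+O(\eta),\qquad \pi_k=\mathbb Ee^{-\delta\tau}.$$

By coupling, $\pi_k$ is nondecreasing in $k$. If $\Phi_1(\xi)\ge U_1(\xi)$, then for $k<n$,

$$w_k=d_k+B_{k+1}-B_k\ge d_*-O(\eta).$$

Otherwise,

$$w_k\ge\Phi_1(\xi)-\max\{U_0(\xi),\Phi_0(\xi)\}-O(\eta)\ge\min\{-\rho(\xi),w_*\}-O(\eta).$$

The constants are uniform in $\xi\in[x_0,\xi_1]$, where $-\rho$ has a positive minimum. Hence $\xi-\eta$ is good for an $\eta$ independent of $\xi$. Finitely many steps produce a good point below $x_0$, and (9) proves the estimate on values.

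*Paths.* On $[0,T-S]$, the process $X^N$ is nondecreasing. For large $N$ and $S$, its drift is uniformly close to $x(1-x)C(W(x))$, which is Lipschitz on $[x_0,1]$. Its martingale part has variance $O(t/N)$.

Choose $t_0$ such that the path (4) from $x_0$ exceeds $1-\varepsilon/2$ at $t_0$. Doob's and Gronwall's inequalities bound the error by $\varepsilon/2$ up to $\min\{t_0,T-S\}$, with probability at least $1-\varepsilon$. From $t_0$ to $T-S$, both paths then stay in $[1-\varepsilon,1]$. □

### A.4 Proof of Theorem 2

Since $\rho(x^-)=0$, we can choose $\xi\in(x_0,x^-)$, arbitrarily close to $x^-$, such that $\theta=\rho(\xi)$ is positive and arbitrarily small. Set

$$b=\Phi_1(\xi),\qquad \omega=W(\xi),\qquad V^-=(b+\theta,\,b).$$

Thus $\Phi(\xi)=(b-\omega,b)$ and $U_0(\xi)=b+\theta$.

Near $\xi$, all coefficients of $C(w_k)$ and $C(-w_{k-1})$ in the jump rates of (2) lie in $[\mu N,N]$, where $\mu=x^-(1-x^-)/2$. Fix $\bar w\in(0,w_*/4]$ before choosing $\theta$. For part (b), also require that (1) hold on $[0,2\bar w]$ and that $8c_2\bar w\le c_1w_*$. In this subsection, $M$ is independent of $\theta$ and of the later small parameters.

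We say that there is a *wall at $n$* at a given time if $|x_n-\xi|<\eta$ and

$$\begin{gathered}
|V_k-V^-|<\eta\ \ (k\le n),\qquad |V_k-\Phi(x_k)|<\eta\ \ (k\ge n+2),\\
|B_{n+1}-b|<\eta,\qquad A_{n+1}<b-\bar w .
\end{gathered}\tag{10}$$

***Lemma 4 (Walls persist).*** *Choose $\theta$ small, then $\eta$ small, and then $N$ large. If $\Psi_1-\Psi_0\ge-2\theta$ and there is a wall at $n$ at remaining time $\sigma$, then $w_n(s)<0$ for all $s\ge\sigma$.*

***Proof.*** The following inequalities hold at $\sigma$:

$$w_n<0,\qquad A_{n+1}<b-\bar w,\qquad \max_{k\ge n+2}|V_k-\Phi(x_k)|<\theta. \tag{11}$$

Suppose that one first fails at $\bar s$, and work on $[\sigma,\bar s]$.

*Right of the wall.* We have $w_k\ge\bar w/2$ for $k\ge n+1$. Lemma 1 bounds the maximum in (11) by $M\eta+o(1)$. Thus the third inequality cannot fail, and $|V_{n+2}-\Phi(\xi)|\le\theta/8$.

*Left of the wall.* A chain started at $k\in\{n-1,n\}$ cannot pass $n$ while the remaining time is at least $\sigma$. Apply Lemma 3 with $\tau=\min\{s-\sigma,\delta^{-1}\ln(1/\eta)\}$. It places $V_k(s)$ within $M(\eta+\mathcal D)$ of the segment joining $U(\xi)$ and $V^-$.

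With $\theta_0=2\theta$, the function $\underline d$ is at least $-2\theta$, and it is nonnegative after time $M\theta$. Hence $\mathcal D\le M\theta C(2\theta)+o(1)$. Both ends of the segment have first coordinate $b+\theta$ and second coordinate at least $b$. Therefore

$$|A_k-b-\theta|\le\theta/8,\qquad B_k\ge b-\theta/8\qquad(k=n-1,n).$$

*At the wall.* If $B_{n+1}=b-\theta/4$, both neighboring values of $B$ exceed it by at least $\theta/8$, so

$$B_{n+1}'\ge\mu NC(\bar w/2)\,\theta/8-M>0.$$

Thus $B_{n+1}\ge b-\theta/4$ throughout. It follows that $-w_{n-1}$ and $-w_n$ are at most $2\theta$.

If $A_{n+1}=b-\bar w$, then

$$A_{n+1}'\le-\mu NC(\bar w/2)\,\omega/2+2RNC(2\theta)+M<0.$$

If $w_n=0$, then $a_n=r_{n+1}=0$ and $B_{n+1}=A_n\ge b+7\theta/8$. Consequently,

$$w_n'=B_{n+1}'-A_n'\le-\tfrac34\mu NC(\bar w/2)\,\theta+\tfrac14NC(2\theta)\,\theta+M<0.$$

Neither of the first two inequalities can therefore fail first. □

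Take $\eta$ also so small that $x_0<\xi-\eta$ and $\xi+\eta<x^-$. A wall at any remaining time $\sigma\le1$ then blocks the game.

***Proof of Theorem 2(a)***

Let $\Psi=V^-$ on $[0,\xi)$ and $\Psi=\Phi$ on $[\xi,1]$. For all large $N$, there is a wall at $s=0$. □

***Proof of Theorem 2(b)***

We show that a smooth ramp steepens until at most one site lies between its two levels. We then remove that site by an exponentially small change of $\Psi$.

*Step 1: Parameters and approximation.* By (1), we can take $c=c_0\theta^{1+1/q}<\theta/4$, with $c_0$ independent of $\theta$, such that

$$C(2c)(\omega+\theta)\le\mu C(\theta/4)\,\theta/4. \tag{12}$$

Set $\nu=\mu c_1w_*(c/2)^{q-1}/16$. This has order $\theta^{q-1/q}$, so $C(2\theta)\le\nu$ for small $\theta$. After $\theta$ and $\eta$, we choose $\zeta\le c/2$, $s_2\le1$, $s_1\le s_2/4$, and $h$ sufficiently small, in this order.

Let $\varphi$ be smooth and nondecreasing, equal to 0 on $[0,\xi-h]$ and to 1 on $[\xi,1]$. Put $\hat\Phi(x)=\Phi(\max\{x,\xi\})$. Let $\mathcal O$ be the open ball of radius $\zeta/8$ around $(1-\varphi)V^-+\varphi\hat\Phi$. Its elements satisfy $\Psi_1-\Psi_0\ge-2\theta$. Fix $\Psi\in\mathcal O\cap C^\infty$.

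Define $p_k(s)=\mathbb E\varphi(K_s/N)$ for the chain started at $(k,s)$, with $p_0=0$ and $p_N=1$. The sources in (7) are bounded, $\mathbb E|K_s/N-x_k|\le Ms$, and $\hat\Phi$ is uniformly continuous. Hence, for small $s_2$ and any $h$,

$$|V_k(s)-(1-p_k)V^--p_k\hat\Phi(x_k)|\le\zeta/4\qquad(s\le s_2). \tag{13}$$

Set $P_k=-\theta+(\theta+\omega)p_k$ and $D_k=P_{k+1}-P_k\ge0$. For small $h$, at sites within $2h$ of $\xi$,

$$|B_k-b|\le\zeta/2,\qquad |A_k-b+P_k|\le\zeta/2,\qquad |w_k-P_k|\le\zeta. \tag{14}$$

The equation $P'=\mathcal LP$ reads

$$P_k'=u_kC(w_k)D_k-v_kC(-w_{k-1})D_{k-1},\qquad u_k,v_k\in[\mu N,N]. \tag{15}$$

Two facts follow for these sites on $[0,s_2]$.

(F1) Once $P_k\le-\theta/2$, we have $w_k<0$, so $P_k$ is nonincreasing.

(F2) Once $P_k\ge\omega/2$ and $P_{k+1}\ge3\omega/4$, the first bound persists and $P_{k+1}$ is nondecreasing. Indeed, $w_k>0$ while the first bound holds, and at $P_k=\omega/2$,

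$$P_k'\ge\mu NC(\omega/4)\,\omega/4-NC(2\theta)\,\omega>0.$$

Let $k_-=\lfloor N(\xi-h)\rfloor$ and $k_+=\lceil N\xi\rceil$. By (F1) and (F2), we have $P_{k_-}=-\theta$, $P_{k_+}\ge\omega/2$, and $P_{k_++1}=\omega$ throughout $[0,s_2]$.

*Step 2: Steepening.* All sums below are restricted to $k_-<k\le k_+$. Let $j=j(s)$ be the last site with $P_j<c$. Define

$$F=\frac1N\sum_{k\le j}u_kC(w_k)D_k,\qquad G=\frac1N\sum_{k\le j}v_kC(-w_{k-1})D_{k-1}.$$

By (14) and monotonicity of $C$,

$$G\ge\mu\int_{-\theta}^{P_j}C(-\zeta-y)\,dy\ge\mu C(\theta/4)\min\{P_j+\theta,\theta/2\}. \tag{16}$$

We have $F=0$ unless $P_j>-\zeta$, and always $F\le C(2c)(\omega+\theta)$. Thus (12) gives $F\le G/2$.

The quantity $N^{-1}\sum_k\min\{P_k,c\}$ is bounded in modulus by $Mh$ and has derivative $F-G$ almost everywhere. Hence $\int_0^{s_1}G\,ds\le Mh$.

Next, take a smooth nondecreasing $\chi$ equal to 0 below $c/2$ and to 1 above $c$. Set

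$$Z=\frac1N\sum_k\chi(P_{k-1})P_k,\qquad |Z|\le Mh.$$

If $\chi(P_{k-1})>0$, then $w_{k-1}>0$, so the negative term in (15) is absent. The terms involving $\chi'$ concern only sites at most $j$, and $N^{-1}\sum_{k\le j}|P_k'|\le2G$. Therefore

$$Z'\ge\mu C(c/2)(\omega-P_{j+2})-(M/c)G.$$

Thus $\int_0^{s_1}(G+\omega-P_{j+2})\,ds$ is at most $h$ times a constant depending on $\theta$. For small $h$, this and (16) give a time $\sigma\le s_1$ at which

$$P_j\le-\theta+\zeta,\qquad P_{j+2}\ge\omega-\zeta. \tag{17}$$

Fix this $j$ and write $i=j+1$. The first bound persists by (F1). The second persists as long as $P_i\ge c$.

*Step 3: The intermediate site.* Suppose first that $P_i\le c$ at some time in $[\sigma,s_2/2]$. From that time onward, (12) and (15) give

$$P_i'\le-\tfrac12\mu NC(\theta/4)(P_i-P_j).$$

Hence $P_i(s_2)\le-\theta+2\zeta$ for large $N$. By (F2), we also have $P_{i+1}\ge\omega/2$ and $P_{i+2}\ge\omega-\zeta$. For $\zeta$ small relative to $\eta$, (13) gives a wall at $i$.

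Suppose instead that $P_i>c$ on $[\sigma,s_2/2]$. The right-hand side of (2) has Lipschitz constant at most $\Lambda N$ on the cube of radius $R+1$, with $\Lambda$ fixed. At time $\sigma$, decrease $A_i$ by $e^{-2\Lambda Ns_1}$, and let $\tilde V$ be the solution through the modified state. Solving back to $s=0$ gives

$$|\tilde V(0)-V(0)|\le e^{-\Lambda Ns_1}.$$

Interpolate this difference by smooth bumps of width $1/N$. This produces terminal gains $\Psi^N$ that tend to $\Psi$ in $C^\infty$. For large $N$ they lie in $\mathcal O$, so $|\tilde B_i-b|\le\zeta/2$.

We claim that $\tilde A_i\le b-\frac32\bar w$ at some time in $[\sigma,s_2/2]$. Work before the first such time, and write $\alpha=A_i-\tilde A_i$ and $\beta=B_i-\tilde B_i$. As long as $\alpha>0$, both solutions satisfy $w_j<0<w_i$. By Section 2.3, they then coincide at every site other than $i$. In particular,

$$c/2\le w_i<\tilde w_i=w_i+\alpha\le2\bar w,\qquad A_i-A_{i+1}\ge\omega/2 .$$

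By (1) and the choice of $\bar w$, the upward jump terms contribute to $\alpha'$ the amount

$$u_i\big\{[C(\tilde w_i)-C(w_i)](A_i-A_{i+1})-C(\tilde w_i)\alpha\big\}\ge u_i\tilde w_i^{\,q-1}\Big(\frac{c_1\omega}2-2c_2\bar w\Big)\alpha\ge4\nu N\alpha .$$

The downward jump terms contribute at least $-NC(2\theta)\alpha-MN|\beta|$. In the equation for $\beta$, changes of rate multiply neighboring differences of $B$, which are at most $\zeta$. The other jump terms decrease $|\beta|$. Thus, using the upper right derivative for $|\beta|$,

$$\alpha'\ge(3\nu N-M)\alpha-MN|\beta|,\qquad |\beta|'\le M(N\zeta+1)(\alpha+|\beta|).$$

In the cone $M|\beta|\le\nu\alpha$, we have $\alpha'\ge\nu N\alpha$ for large $N$. On its boundary, $|\beta|'<\nu N|\beta|$ when $\zeta$ is small. The cone is therefore invariant, and it contains the state at $\sigma$.

If the claim were false, we would obtain

$$\alpha(s_2/2)\ge\exp\{N(\nu s_2/4-2\Lambda s_1)\}.$$

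For $s_1<\nu s_2/(8\Lambda)$, this contradicts $\alpha\le2R$. The claim follows. At the first time it holds, (13) and (17) show that $\tilde V$ has a wall at $j$.

*Step 4: A single terminal gain.* Let $\mathcal G_N$ consist of those $\Psi\in\mathcal O\cap C^\infty$ that produce a wall at some remaining time at most 1. This set is open because the inequalities (10) are strict. Step 3 shows that $\bigcup_{N\ge m}\mathcal G_N$ is dense for every $m$. By Baire's theorem,

$$\bigcap_m\ \bigcup_{N\ge m}\mathcal G_N$$

is residual and nonempty. By Lemma 4, each of its elements blocks the game for infinitely many $N$. □

### A.5 Proof of Corollary 1

(a) The speed in (4) is at most $C(g_1)/4$, so $|\Phi_1-U_1|\le LC(g_1)/(4\delta)$. This gives $\rho<0$. Moreover,

$$W(x(0))=\int_0^\infty e^{-\delta t}\{\delta g(x(t))-x(t)H(W(x(t)))\}\,dt=g(x(0))+O(\delta^{-1}).$$

Gronwall's inequality gives the comparison with the GRD.

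(b) As $\delta\to0$, we have $w_*\to0$. Since $H(w_*)\le w_*C(w_*)$,

$$C(w_*)/\delta\ge(g_0-w_*)/w_*\to\infty .$$

Hence $x(t/\delta)\to1$ for every $t>0$. By (4), $\rho(x)\to U_0(x)-U_1(1)$ for each $x\in(0,1)$.

(c) By (5), the function $v=\delta^{-1/q}W$ satisfies

$$\frac{dv}{dy}=v^{-q}\Big(v-\delta^{-1/q}g+\frac{xv^{q+1}}{q+1}\Big).$$

The right-hand side strictly increases with $\delta$, while the limit of $v$ at $y=\infty$ strictly decreases. Comparison from $y=\infty$ shows that $v$ strictly decreases with $\delta$ everywhere.

In the time variable $\delta t$, the speed of $y$ is $v^q$. Since $U_1$ is strictly decreasing, (4) shows that $\rho(x)$ strictly decreases with $\delta$ for every $x\in(0,1)$. Let $\delta^*$ be the supremum of those $\delta$ for which $\rho\ge0$ somewhere. Parts (a) and (b) give $0<\delta^*<\infty$, and strict monotonicity gives both conclusions. □

## References

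[1] H. Yoshioka, Generalized replicator dynamics based on mean-field pairwise comparison dynamic, arXiv:2407.20751 (2024).

[2] M. Bardi, P. Cardaliaguet, Convergence of some mean field games systems to aggregation and flocking models, Nonlinear Anal. 204 (2021).

[3] D. A. Gomes, J. Mohr, R. R. Souza, Continuous time finite state mean field games, Appl. Math. Optim. 68 (2013).

[4] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Princeton University Press (2019).

[5] E. Bayraktar, A. Cohen, Analysis of a finite state many player game using its master equation, SIAM J. Control Optim. 56 (2018).

[6] A. Cecchin, G. Pelino, Convergence, fluctuations and large deviations for finite state mean field games via the master equation, Stochastic Process. Appl. 129 (2019).

[7] D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, Ann. Appl. Probab. 30 (2020).

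[8] B. Hajek, M. Livesay, On non-unique solutions in mean field games, arXiv:1903.05788 (2019).

[9] A. Cecchin, P. Dai Pra, M. Fischer, G. Pelino, On the convergence problem in mean field games: a two state model without uniqueness, SIAM J. Control Optim. 57 (2019).

[10] J. Doncel, N. Gast, B. Gaujal, Discrete mean field games: existence of equilibria and convergence, arXiv:1909.01209 (2019).

[11] R. Carmona, F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*, Springer (2018), Section 7.2.5.

[12] J. W. Friedman, A non-cooperative equilibrium for supergames, Rev. Econ. Stud. 38 (1971).

[13] J.-P. Benoît, V. Krishna, Finitely repeated games, Econometrica 53 (1985).
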